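\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{corollary}[proposition]{Corollary}

\title{Ecosystem Viable Yields: a Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisheries are expected to be managed as ecosystems, whereas the usual
maximum sustainable yield concerns one stock at equilibrium.
The ecosystem viable yields (EVY) of De Lara, Oca\~na, Oliveros-Ramos and
Tam address this discrepancy. They rest on a formula for the states from
which minimal catches and positive minimal biomasses can be maintained forever.
The formula applies to discrete-time models with one effort per species,
when each growth factor is continuous and nonincreasing in its effort, with a
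nonpositive limit, and when stocks at their minimal levels can bear the minimal
catches without declining.
Under the same assumptions, we prove it in a few lines, without viability
theory, by writing down a harvesting path that is constant after one period.
The guarantee attached to the EVY is read off the same path.
\end{abstract}

\section{Introduction}

Since the Johannesburg Summit of 2002, fisheries policy has pursued both
maximum sustainable yield and an ecosystem approach.
The first is classically computed for an isolated stock at equilibrium
\citep{Clark}, while the second calls for dynamical models of interacting species.
Viability theory \citep{Aubin} offers a way to reconcile production with
preservation in such models: as in \citep*{BDG}, one sets minimal levels and
asks from which initial states they can be respected forever.

For a general class of harvested ecosystems, \citet*{EVY} answer this
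question explicitly. Their main result (Proposition~2, restated as
Proposition~5) says that looking one period ahead is enough. It requires
that each species have its own effort, that growth respond to effort as in
Definition~\ref{de:nice} below, and that the minimal stocks can bear the
minimal catches. From it they derive the \emph{ecosystem viable yields} (EVY).
The result and its proof appear earlier in \citep*{ODOT}.
Related work treats monotone dynamics \citep*{DGR}, uncertain dynamics
\citep{RD}, and the set of thresholds that a given state can sustain \citep*{GHP}.

Our purpose is to simplify that proof, which is the only one we know of.
It introduces the sets $\VV_k$ of states viable up to time~$k$ and a recursion
between them. It then uses the characterization of the viability kernel as the
largest viability domain to get a stopping criterion, expresses
$\VV_0$, $\VV_1$ and $\VV_2$, and checks that $\VV_1\subset\VV_2$.

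In that last check, the intermediate value theorem supplies efforts that bring
all stocks exactly to their minimal levels. We keep this idea, which belongs to
\citet{ODOT,EVY}, and we apply it \emph{at the minimal levels as well}.
These levels then become an equilibrium with acceptable catches, and a whole
infinite path can be written down at once. The sets $\VV_k$, their recursion,
viability domains and the stopping criterion are no longer needed.
Moreover, the EVY of each species is just its smallest catch along the path.
Harvesting down to a fixed stock is itself a classical rule, akin to
constant escapement \citep{Reed,Clark}. Our contribution is the shorter
argument, not the rule or the formulas.

Section~\ref{sec:EVY} sets out the model and the two statements.
Section~\ref{sec:Peru} recovers the yields of the Peruvian hake--anchovy
model, and Section~\ref{sec:conclusion} concludes.
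The proofs are in Appendix~\ref{sec:proofs}; that of the main result is
contained entirely in \S\ref{ss:main}.
Appendix~\ref{sec:examples} gives two examples on the role of the assumptions.

\section{Viable states and ecosystem viable yields}
\label{sec:EVY}

The definitions and propositions of this section are those of \citep{EVY},
with the same numbers. We write them for $N$ species, an extension
noted by those authors. Their statements are the case $N=2$, with
$x=(y,z)$, $u=(v,w)$, $b=(B_y^\flat,B_z^\flat)$ and
$c=(C_y^\flat,C_z^\flat)$.
The index $i$ ranges over $1,\dots,N$, and vectors are compared componentwise.

\subsection{Harvested ecosystem model}

In period $t=0,1,\dots$, species $i$ has biomass $x_i(t)$, is subject to the
effort $u_i(t)$, and provides the catch $u_i(t)x_i(t)$.
Given growth factors $R_i:\RR^N\times\RR\to\RR$, the biomasses evolve by
\begin{equation}
x_i(t+1)=x_i(t)\,R_i\big(x(t),u_i(t)\big).
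\label{eq:model}
\end{equation}

\begin{definition}
\label{de:nice}
The growth factors are \emph{nice} if, for every $i$ and every $x$, the function
$R_i(x,\cdot)$ is continuous and nonincreasing, and its limit at $+\infty$
belongs to $[-\infty,0]$.
\end{definition}

No assumption is made on the dependence on $x$, so the
interactions between species are arbitrary.

\subsection{Preservation and production constraints}

Fix minimal biomasses\footnote{In \citep{EVY} the minimal biomasses are
introduced as nonnegative, but the hypotheses of both propositions divide by
them. Positivity is thus implicit there; see also \S\ref{ss:zero}.}
$b_i>0$ and minimal catches $c_i\ge0$.
A state $x$ is \emph{viable} if there are efforts $u(0),u(1),\dots$ for which
the solution of~\eqref{eq:model} with $x(0)=x$ satisfies
\begin{equation}
x_i(t)\ge b_i \quad\text{and}\quad u_i(t)\,x_i(t)\ge c_i
\qquad\text{for all $i$ and all $t\ge0$.}
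\label{eq:constraints}
\end{equation}
The viable states form the \emph{viability kernel}.
Here is the main result, proved in \S\ref{ss:main}.

\begin{proposition}
\label{pr:main}
Suppose that the growth factors are nice and that
\begin{equation}
R_i\Big(b,\frac{c_i}{b_i}\Big)\ge1 \qquad\text{for all } i.
\label{eq:hyp}
\end{equation}
Then a state $x$ is viable if and only if
\begin{equation}
x\ge b \quad\text{and}\quad
x_i\,R_i\Big(x,\frac{c_i}{x_i}\Big)\ge b_i \qquad\text{for all } i.
\label{eq:test}
\end{equation}
\end{proposition}

Observe that assumption~\eqref{eq:hyp} is exactly the test~\eqref{eq:test}
at the state $b$. Whatever the test allows one to do at $x$ can
therefore be done again at $b$.

\subsection{Ecosystem viable yields}

Now only the minimal biomasses $b_i>0$ are given, and one looks for catches
that can be guaranteed.

\begin{definition}
\label{de:EVY}
Suppose that the growth factors are nice and that $R_i(b,0)\ge1$ for all $i$.
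The \emph{equilibrium catch} $c_i^\star$ is the largest $h\ge0$ such that
$R_i(b,h/b_i)=1$.
The \emph{ecosystem viable yields} of a state $x\ge b$ are the following
maxima, if they exist:
\begin{equation}
c_i^\star(x)=\max\Big\{h\in[0,c_i^\star]\ \Big|\
x_i\,R_i\Big(x,\frac{h}{x_i}\Big)\ge b_i\Big\}.
\label{eq:EVY}
\end{equation}
\end{definition}

\begin{proposition}
\label{pr:EVY}
Suppose that the growth factors are nice, that $x\ge b$, and that
$R_i(b,0)\ge1$ and $x_iR_i(x,0)\ge b_i$ for all $i$.
Then the equilibrium catches and the yields~\eqref{eq:EVY} exist, and $x$ is
viable for any minimal catches such that $0\le c_i\le c_i^\star(x)$ for all $i$.
\end{proposition}

The proof, in \S\ref{ss:EVY}, also gives an interpretation.
For $p=x$ and $p=b$, let $e_i(p)$ be the largest effort that takes species $i$
from the state $p$ to the biomass $b_i$ in one period. Then
\begin{equation}
c_i^\star(x)=\min\big\{x_i\,e_i(x),\ b_i\,e_i(b)\big\}.
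\label{eq:min}
\end{equation}
The EVY is thus the smaller of two surpluses: the one available now, and the
one that the ecosystem produces in each period when held at its minimal levels.

\section{Application to the Peruvian hake--anchovy couple}
\label{sec:Peru}

The Lotka--Volterra model of \citep{EVY}, with anchovy as species~1 and hake as
species~2, has the nice growth factors $R_i(x,s)=g_i(x)-s$, where
\[
g_1(x)=r-\frac r\kappa\,x_1-\alpha x_2,\qquad g_2(x)=L+\beta x_1,
\]
and all parameters are positive. Here $p_ie_i(p)=p_ig_i(p)-b_i$.

Suppose that $g_1(b)\ge1$, $g_2(b)\ge1$, $x\ge b$ and $x_1g_1(x)\ge b_1$.
Then $x_2g_2(x)\ge b_2g_2(b)\ge b_2$, so Proposition~\ref{pr:EVY} applies,
and~\eqref{eq:min} becomes
\[
c_1^\star(x)=\min\{x_1g_1(x),\,b_1g_1(b)\}-b_1,\qquad
c_2^\star(x)=b_2g_2(b)-b_2.
\]

With biomasses in tonnes, the values fitted in \citep{EVY} for 1971--1981 are
$r=2.25$, $\kappa=6.7113\times10^7$, $\alpha=1.220\times10^{-6}$, $L=0.945$ and
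$\beta=4.845\times10^{-8}$. The minimal biomasses are
$b=(7\times10^6,\,2\times10^5)$.
Hence $g_1(b)\approx1.7713$ and $g_2(b)\approx1.284$.
The equilibrium catches are about $5{,}399{,}000$ tonnes of anchovy and
$56{,}800$ tonnes of hake, which are the yields reported there.

\section{Conclusion}
\label{sec:conclusion}

Under the assumptions of \citep{EVY}, both the formula for the viable states
and the guarantee on the EVY come from one path, which goes to the minimal
biomasses and stays there.

The argument shares the limits of the original statements. It needs a separate
effort for each species, no upper bound on efforts, and deterministic dynamics.
The path is also only a certificate of viability. As it leaves no margin above
the safety levels, it should not be taken as management advice.

\appendix

\section{Viable paths for harvested ecosystem models}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{pr:main}}
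\label{ss:main}

\begin{proof}
If $x$ is viable, then $x\ge b$ and $u_i(0)\ge c_i/x_i$, so that, by monotonicity,
\[
x_iR_i(x,c_i/x_i)\ \ge\ x_iR_i\big(x,u_i(0)\big)\ =\ x_i(1)\ \ge\ b_i.
\]

Conversely, let $x$ satisfy~\eqref{eq:test}; by~\eqref{eq:hyp}, so does $b$.
For $p\in\{x,b\}$, the continuous function $p_iR_i(p,\cdot)$ is thus at least
$b_i$ at $c_i/p_i$, and its limit at $+\infty$ is at most $0<b_i$.
Hence it equals $b_i$ at some effort $e_i(p)\ge c_i/p_i$.
The path
\begin{equation}
\begin{array}{c|ccccc}
t    & 0    & 1    & 2    & 3    & \cdots\\ \hline
x(t) & x    & b    & b    & b    & \cdots\\
u(t) & e(x) & e(b) & e(b) & e(b) & \cdots
\end{array}
\label{eq:path}
\end{equation}
then satisfies~\eqref{eq:model} and~\eqref{eq:constraints}, so $x$ is viable.
\end{proof}

A footnote of \citep{EVY} allows the catch to be another increasing function of
the effort. The proof covers this variant unchanged, with $c_i/p_i$
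standing for the least effort that yields the catch $c_i$ at the state $p$.

\subsection{Proof of Proposition~\ref{pr:EVY}}
\label{ss:EVY}

\begin{proof}
The assumptions are~\eqref{eq:hyp} and~\eqref{eq:test} with $c=0$.
So, for $p\in\{x,b\}$, the equation $p_iR_i(p,s)=b_i$ has a solution $s\ge0$,
as above. By niceness, these solutions form a closed bounded set; choose $e_i(p)$
to be the largest. Then $c_i^\star=b_ie_i(b)$ by definition, and monotonicity gives
\begin{equation}
x_iR_i(x,s)\ge b_i\iff s\le e_i(x).
\label{eq:equiv}
\end{equation}
The set in~\eqref{eq:EVY} is therefore $[0,b_ie_i(b)]\cap[0,x_ie_i(x)]$,
which proves~\eqref{eq:min}.
Thus $c_i^\star(x)$ is the smallest catch of species $i$ along the
path~\eqref{eq:path}, and this path satisfies~\eqref{eq:constraints} whenever
$c_i\le c_i^\star(x)$ for all $i$.
\end{proof}

\subsection{Viable controls}

An effort vector $u$ is a \emph{viable control} at a viable state $x$ if
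$u_ix_i\ge c_i$ for all $i$ and if the next state $x'$, given by
$x_i'=x_iR_i(x,u_i)$, is viable. We recover Corollary~6 of \citep{EVY}.

\begin{corollary}
Under the assumptions of Proposition~\ref{pr:main}, let $x$ be viable, and let
$e_i(x)$ be the largest solution $s$ of $x_iR_i(x,s)=b_i$.
Then $u$ is a viable control at $x$ if and only if
\[
\frac{c_i}{x_i}\le u_i\le e_i(x)\quad\text{and}\quad
x_i'\,R_i\Big(x',\frac{c_i}{x_i'}\Big)\ge b_i\qquad\text{for all } i.
\]
\end{corollary}

\begin{proof}
By monotonicity, \eqref{eq:hyp} and~\eqref{eq:test} also hold with $c=0$, so
$e(x)$ exists and~\eqref{eq:equiv} holds.
Hence $x'\ge b$ if and only if $u\le e(x)$.
Now apply Proposition~\ref{pr:main} to $x'$.
\end{proof}

\section{Two examples on the assumptions}
\label{sec:examples}

Neither example is used in the proofs.

\subsection{The intermediate value step cannot be avoided}

Take $N=1$, $b=1$ and $c=0$; two uncoupled copies give an example with $N=2$.
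Let $\varphi:\RR\to\RR$ be nonincreasing, with $1\le\varphi(0)<3$ and a
nonpositive limit at $+\infty$. Set
\[
R(1,s)=1-s,\qquad R(3,s)=\varphi(s)/3,\qquad
R(x,s)=0\ \text{ for } x\notin\{1,3\}.
\]
All assumptions of Proposition~\ref{pr:main} hold, except possibly continuity
in the effort, and the state $3$ passes the test~\eqref{eq:test}.

Acceptable efforts are nonnegative, so the biomass following $3$ is less than $3$.
A biomass strictly between $1$ and $3$ is followed by $0$, and the biomass $1$
can at best be maintained.
The only possible viable biomass path from $3$ is therefore $3,1,1,\dots$, and it
exists exactly when $\varphi(s)=1$ for some $s\ge0$.

For continuous $\varphi$, Proposition~\ref{pr:main} thus asserts that $\varphi$
takes the intermediate value $1$, and the biomass path in~\eqref{eq:path} is forced.
If $\varphi$ jumps over the value $1$, the conclusion of the proposition fails.

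\subsection{The minimal biomasses must be positive}
\label{ss:zero}

One might try to admit $b_i=c_i=0$ by reading $0/0$ as $0$ in~\eqref{eq:hyp}
and~\eqref{eq:test}. The statement would then be false. Take $b=(0,1)$, $c=(0,0)$ and
\[
R_1(x,s)=\exp(-s),\qquad R_2(x,s)=1-x_1-s.
\]
These growth factors are nice, \eqref{eq:hyp} holds, and $x=(1/2,2)$
satisfies~\eqref{eq:test}.
Yet a viable path from $x$ would have $x_1(1)>0$ and $x_2(1)=1$.
This gives $x_2(2)\le1-x_1(1)<1$, contradicting~\eqref{eq:constraints}.

\begin{thebibliography}{9}

\bibitem[Aubin(1991)]{Aubin}
J.-P. Aubin.
\newblock \emph{Viability Theory}.
\newblock Birkh\"auser, Boston, 1991.

\bibitem[B\'en\'e et~al.(2001)B\'en\'e, Doyen, and Gabay]{BDG}
C.~B\'en\'e, L.~Doyen, and D.~Gabay.
\newblock A viability analysis for a bio-economic model.
\newblock \emph{Ecological Economics}, 36:385--396, 2001.

\bibitem[Clark(1990)]{Clark}
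C.~W. Clark.
\newblock \emph{Mathematical Bioeconomics}.
\newblock Wiley, New York, second edition, 1990.

\bibitem[{De Lara} et~al.(2009){De Lara}, Gajardo, and Ram{\'\i}rez]{DGR}
M.~De Lara, P.~Gajardo, and H.~Ram{\'\i}rez.
\newblock Viable harvest of monotone bioeconomic models.
\newblock arXiv:0906.4842, 2009.

\bibitem[{De Lara} et~al.(2012){De Lara}, Oca{\~n}a, Oliveros-Ramos, and Tam]{EVY}
M.~De Lara, E.~Oca\~na, R.~Oliveros-Ramos, and J.~Tam.
\newblock Ecosystem viable yields.
\newblock \emph{Environmental Modeling and Assessment}, 17(6):565--575, 2012.
\newblock Statement numbers refer to arXiv:1104.4266.

\bibitem[Gajardo et~al.(2021)Gajardo, Hermosilla, and Picarelli]{GHP}
P.~Gajardo, C.~Hermosilla, and A.~Picarelli.
\newblock On the set of robust sustainable thresholds.
\newblock \emph{Natural Resource Modeling}, 2021.
\newblock doi:10.1111/nrm.12334; arXiv:2101.04392.

\bibitem[Oca{\~n}a et~al.(2009)Oca{\~n}a, {De Lara}, Oliveros-Ramos, and Tam]{ODOT}
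E.~Oca\~na Anaya, M.~De Lara, R.~Oliveros-Ramos, and J.~Tam.
\newblock Viability kernel for ecosystem management models.
\newblock arXiv:0906.3506, 2009.

\bibitem[Reed(1979)]{Reed}
W.~J. Reed.
\newblock Optimal escapement levels in stochastic and deterministic harvesting models.
\newblock \emph{Journal of Environmental Economics and Management}, 6:350--363, 1979.

\bibitem[Regnier and {De Lara}(2015)]{RD}
E.~Regnier and M.~De Lara.
\newblock Robust viable analysis of a harvested ecosystem model.
\newblock \emph{Environmental Modeling and Assessment}, 20, 2015.

\end{thebibliography}
\end{document}
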